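# How Much Can Atomic Interventions Reveal About One Another? Near-Tight Regret Bounds from Minimal Intervention Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the search for the best atomic intervention in a binary Causal Bayesian Network with a known graph and $N$ intervenable nodes. The algorithm of Maiti, Nair and Sinha shares information only through the observational arm, and its worst-case simple regret guarantee is $\tilde O(\sqrt{N/T})$ on every graph. They asked which graphs admit a better guarantee.

We answer this for every fully observed graph, once observed common causes of its nodes are allowed. Let $\mathcal M$ be the family of minimal intervention sets. For polynomially large $T$, the minimax simple regret is $\sqrt{\log|\mathcal M|/T}$, up to a factor $O(\sqrt{\log\log N})$. The effective number of arms, $\log_2|\mathcal M|$, ranges from $\log_2(N+1)$ to $N$. The upper bound extends to semi-Markovian graphs and needs neither positivity nor identifiability. Further lower bounds show that, on every graph, the whole improvement can be destroyed by identifiable confounders or by giving the nodes a third value.

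## 1 Introduction

A Causal Bayesian Network (CBN) describes how a system responds when its variables are set from outside. In the causal bandit problem [13], a learner knows the graph of a CBN but not its distribution. It performs $T$ experiments and then recommends an intervention that should maximize the mean of a reward node $Y$.

Maiti, Nair and Sinha [15] treat atomic interventions on general graphs. Their algorithm `SRM-ALG` has simple regret $\tilde O(\sqrt{m/T})$, where $m\le N$ measures how many nodes are poorly covered by observational data. They prove a matching lower bound for certain trees. They also point out that `SRM-ALG` never uses one intervention to learn about another, and they ask for the graphs on which more can be achieved.

Consider a production line $X_1\to\dots\to X_N\to Y$, where $X_i$ is the state of an item after stage $i$. An observed condition, such as humidity, affects every stage and the outcome. Any stage can be the unique best place to intervene, so no arm can be discarded. If the line normally runs deterministically, then $m=N$, and `SRM-ALG` can have regret $\Omega(\sqrt{N/T})$. We show that $O(\sqrt{\log(N+1)/T})$ is attainable, and we determine how far this phenomenon extends.

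### 1.1 Our Contributions

A set of intervenable nodes is a *minimal intervention set* (MIS) if each member has a directed path to $Y$ avoiding the others [14]. Our bounds also use a width $w$ and a weighted width $\kappa\le w\log_2(1+N/w)$, defined in Sec. 2.

**Simple Regret Minimization.** Our algorithm `SHARE-ALG` has regret $O(\sqrt{\kappa/T})$ on every semi-Markovian graph, once $T$ is polynomially large (Theorem 3.2). The reason is that a binary node has no spare value. A noisy transition between two binary bottlenecks weakens the influence of everything upstream, so the total variance along a chain of bottlenecks is bounded.

**Lower Bounds for Every Graph.** For every fully observed graph we obtain the following rates (Theorem 4.1 and Corollary 4.3).

| Task | Lower bound | Upper bound |
|---|---|---|
| Estimating the rewards | $\sqrt{w/T}$ | $\sqrt{w/T}$ |
| Simple regret, one common cause added | $\sqrt{w/T}$ | $\sqrt{w\log(1+N/w)/T}$ |
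| Simple regret, $\lfloor\log_2N\rfloor+2$ common causes added | $\sqrt{\log\lvert\mathcal M\rvert/T}$ | $\sqrt{\log\lvert\mathcal M\rvert\log\log(4N)/T}$ |

**Limits of Information Sharing.** Each confounded bottleneck can cost a full arm, even under the identifiability assumption of [15] (Theorem 5.1). With ternary nodes and a common cause, every graph has rate $\sqrt{N/T}$ (Theorem 5.2). A polynomial threshold on $T$ is unavoidable (Theorem 5.3).

### 1.2 Related Work

The observation threshold $m$ of [13, 15] has been refined to account for gaps [17] and for costs [8]. These refinements lose their advantage when observational coverage vanishes. The importance sampling method of [13] does share data between interventions, but it assumes that the law of the parents of $Y$ is known under every arm. With unknown distributions, the general guarantees of [16, 18] are no better than $\sqrt{N/T}$ in the worst case. Recent work also pools data across arms through information-directed sampling [7]. To our knowledge, no earlier result gives matching worst-case bounds for each graph under atomic interventions.

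Lee and Bareinboim [14] introduced MISs to prune multi-node interventions, and Simoes et al. [19] prune single-node conditional interventions. Our gain persists when nothing can be pruned.

Several tools come from elsewhere. Our estimator is doubly robust, with marginalized mixture weights, as in off-policy evaluation [9, 10, 11]. Our allocation uses a weighted form of the Kiefer–Wolfowitz argument [12]; see [5] for related designs in policy evaluation. Lemma A.3 is a variant of the grouped bandit lower bound of Chen, He and Zhang [4]. Lemma 4.2(a) adapts an argument of Daligault and Thomassé [6]. A gap between binary and larger alphabets also appears in the learning of probabilistic circuits [1].

## 2 Model and Preliminaries

**Causal Bandits.** The graph $\mathcal G$ is semi-Markovian: hidden variables are independent roots with at most two children. Its *c-components* are the classes of observed nodes linked through hidden parents. Observed nodes are binary, and each has a directed path to $Y$. We write $X_v$ for the value of node $v$, with $X_Y=Y$.

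The set $\mathbf X$ of intervenable nodes has size $N\ge1$ and excludes $Y$. The arms are $a_0=do()$ and $a_{v,x}=do(X_v=x)$ for $v\in\mathbf X$. Pulling arm $a$ reveals all observed nodes, drawn from a law $P_a$ with mean reward $\mu_a$. We abbreviate $P_{a_0}$ to $P_0$.

**Objectives.** An algorithm makes $T$ adaptive pulls and returns either an arm $a_T$ or estimates $\hat\mu_a$. Put
$$r^*(\mathcal G,T)=\inf_{\rm ALG}\sup_{\mathbb P}\mathbb E\big[\max_a\mu_a-\mu_{a_T}\big],\qquad \mathrm{err}^*(\mathcal G,T)=\inf_{\rm ALG}\sup_{\mathbb P}\max_a\mathbb E|\hat\mu_a-\mu_a|.$$
The suprema range over CBNs with graph $\mathcal G$. All constants hidden by $O$ and $\Omega$ are absolute.

**Table Size.** Fix a topological order. Let $\Pi_v$ consist of the observed predecessors of $v$ that belong to its c-component or are parents of a member of it. Under every arm, $X_v$ is independent of its other predecessors given $\Pi_v$ [3]. Put $S=\sum_v2^{|\Pi_v|}$. In a fully observed graph, $S$ is the total number of rows in the conditional probability tables.

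**Bottlenecks.** For $u\in\mathbf X$, partition the observed nodes into three sets:

- $B_u$, the nodes all of whose directed paths to $Y$ contain $u$, including $u$ itself;
- $\mathrm{De}(u)$, the proper descendants of $u$;
- $C_u$, the remaining nodes. We also write $C_u$ for their joint value.

Thus $B_u$ is the set that $u$ post-dominates. We use two elementary facts.

**(F1)** Every child of a node in $B_u\setminus\{u\}$ lies in $B_u$. Hence $C_u$ is closed under observed parents, and no node of $\mathrm{De}(u)$ has a parent in $B_u\setminus\{u\}$. If $v\in B_u\cap\mathbf X$, then $B_v\subseteq B_u$ and $C_u\subseteq C_v$.

**(F2)** If $B_u$ meets $B_{u'}$, then $u\in B_{u'}$ or $u'\in B_u$. To see this, take a path to $Y$ from a common element, and suppose it reaches $u$ before $u'$. Every continuation from $u$ to $Y$ must then contain $u'$.

Call $u$ *clean* if no c-component meets both $B_u$ and $\mathrm{De}(u)$. In a fully observed graph every intervenable node is clean. For $u,v\in\mathbf X$, write $v\prec u$ if $u$ is clean and $v\in B_u\setminus\{u\}$.

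By (F1) and (F2), $\prec$ is a partial order in which the elements above any node form a chain. Let $u^+$ be the least element strictly above $u$, or $Y$ if there is none. Set $C_Y=\emptyset$.

**Width.** Let $h(u)$ be the size of a longest chain with top $u$, and let $\lambda_u=\log_2(1+h(u))$. Define
$$w=\max_{A\text{ antichain}}|A|,\qquad \kappa=\max_{A\text{ antichain}}\sum_{u\in A}\lambda_u .$$
Chains below incomparable nodes are disjoint, so concavity gives $w\le\kappa\le w\log_2(1+N/w)\le N$. Nodes of equal height form an antichain, so
$$\sum_{u\in\mathbf X}(1+h(u))^{-2}\le w. \tag{1}$$
An interventional arm inherits its position in $\prec$, its height and its weight $\lambda$ from its node.

## 3 Simple Regret for General Graphs

Let $p_u(x,c)=P_{a_{u,x}}(X_{u^+}=1\mid C_u=c)$. The following lemma identifies what different interventions have in common.

**Lemma 3.1.** *Under an arm $b$ at node $v$, the vector $C_v$ has its observational law. Given $C_v$, the sequence $X_v,X_{v^+},X_{v^{++}},\dots,Y$ is a Markov chain whose transition out of $u$ is $p_u(\cdot,C_u)$.*

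Let $Q_b$ be the joint law of $C_v$ and this sequence. Given estimates $\hat P_0$ and $\hat p_u$, define $\hat Q_b$ by the same recipe. For $u\succeq b$, put
$$\rho_b^u(x,c)=Q_b(X_u=x\mid C_u=c),\qquad \rho_\eta^u=\sum_{b\preceq u}\eta_b\,\rho_b^u ,$$
where $\eta$ assigns a weight to each interventional arm. Define $\hat\rho_b^u$ and $\hat\rho_\eta^u$ likewise from $\hat Q_b$, and set $\omega_a^u=\hat\rho_a^u/\hat\rho_\eta^u$.

Define fitted values backwards from $\hat V_Y(x)=x$ by
$$\Delta_u=\hat V_u(1,\cdot)-\hat V_u(0,\cdot),\qquad \hat V_u(x,c)=\hat V_{u^+}(0,c)+\hat p_u(x,c)\,\Delta_{u^+}(c).$$
This makes sense because $C_{u^+}\subseteq C_u$. Finally, put
$$\xi_u=\hat V_{u^+}(X_{u^+},C_{u^+})-\hat V_u(X_u,C_u)=\big(X_{u^+}-\hat p_u(X_u,C_u)\big)\Delta_{u^+},\qquad g_u=|\Delta_{u^+}|-|\Delta_u| .$$
Here $\xi_u$ is the residual at $u$, and $g_u$ is the influence lost between $u^+$ and $u$. We write $E_0$ and $\hat E_0$ for expectations over $C_u$ under $P_0$ and $\hat P_0$.

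> **Algorithm 1: `SHARE-ALG`**
>
> 1. Pull every arm $b$ exactly $\lfloor T/(8N+4)\rfloor$ times. From its own samples, fit $\hat P_b$ using add-one estimates of the tables $P_b(X_v\mid\Pi_v)$. Set $\hat p_u(x,c)=\hat P_{a_{u,x}}(X_{u^+}=1\mid C_u=c)$.
> 2. Choose $\eta\in[1/N,\infty)^{2N}$ to maximize
> $$\Phi(\eta)=\sum_{u\in\mathbf X}\hat E_0\Big[g_u\sum_{x}\ln\hat\rho_\eta^u(x,C_u)\Big]-\sum_b\frac{\eta_b}{\lambda_b}.$$
> 3. Let $s=T/(32\kappa)$. Make $\lceil s\eta_b\rceil$ fresh pulls of each interventional arm $b$, and $\lceil s\kappa\rceil$ of $a_0$. With $\mathrm{avg}_b$ denoting the average over the fresh pulls of $b$, estimate each $a=a_{v,x}$ by
> $$\hat\mu_a=\mathrm{avg}_{a_0}\hat V_v(x,C_v)+\sum_{b\ne a_0}\eta_b\,\mathrm{avg}_b\,\phi_{a,b},\qquad \phi_{a,b}=\sum_{u\succeq a,\;u\succeq b}\omega_a^u(X_u,C_u)\,\xi_u .$$
> 4. Let $\mathcal L$ contain the $w$ interventional arms with the largest estimates. Run MOSS [2] on $\mathcal L\cup\{a_0\}$ for the remaining rounds. Return the arm it played in a uniformly random round.

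*Steps 1–3.* The residual at $u$ is learned from every arm at or below $u$. Since $\Delta_u=(\hat p_u(1,\cdot)-\hat p_u(0,\cdot))\Delta_{u^+}$, its fitted conditional variance satisfies
$$\hat p_u(x,c)\big(1-\hat p_u(x,c)\big)\Delta_{u^+}^2\le\big(1-|\hat p_u(1,c)-\hat p_u(0,c)|\big)|\Delta_{u^+}|=g_u. \tag{2}$$
The right side telescopes along chains. This is where binary values are essential.

*Step 4.* The shortlist avoids a union bound over all arms.

**Theorem 3.2.** *Let $\mathcal G$ be semi-Markovian and let $T\ge128N^{10}S^2$. On every CBN with graph $\mathcal G$, `SHARE-ALG` has expected simple regret $O(\sqrt{\kappa/T})$. Moreover, $\mathrm{err}^*(\mathcal G,T)=O(\sqrt{w/T})$.*

Appendix B proves Lemma 3.1 and Theorem 3.2. One can retain the guarantee of `SRM-ALG` as well: give each algorithm a third of the budget, and use the rest to compare their outputs.

The production line with $N\ge2$ stages and common cause $K$ has $\kappa=\log_2(N+1)$. To see that `SRM-ALG` is slower there, let $K$ be a fair bit and fix a stage $j$. Let $X_1,\dots,X_j$ be $0$, and pass $K\wedge X_j$ down the rest of the line. Let $Y$ have mean $\frac12+\epsilon$ if the arriving bit equals $K$, and $\frac12-\epsilon$ otherwise. Then $a_{j,1}$ has mean $\frac12+\epsilon$ and every other arm has mean $\frac12$.

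No stage is ever observed to equal $1$, so `SRM-ALG` ranks each intervention by $T/(4N)$ of its own rewards. Choose $j$ so that $a_{j,1}$ is returned with probability at most $1/2$ when $\epsilon=0$. For $T\ge N$ and $\epsilon^2=N/(8T)$, Pinsker's inequality keeps this probability at most $3/4$. The regret is therefore at least $\epsilon/4$.

## 4 Lower Bound for Simple Regret

Let $\mathcal G$ be fully observed. Form $\mathcal G^{+z}$ by adding $z$ *common causes*: observed, non-intervenable binary roots that are parents of every node of $\mathcal G$. This changes none of $w$, $\kappa$ and $\mathcal M$. We count the empty set as a member of $\mathcal M$.

**Theorem 4.1.** *For every fully observed $\mathcal G$ and every $T\ge N$:*

*(a) $\mathrm{err}^*(\mathcal G,T)=\Omega(\sqrt{w/T})$.*

*(b) $r^*(\mathcal G^{+1},T)=\Omega(\sqrt{w/T})$.*

*(c) $r^*(\mathcal G^{+z},T)=\Omega(\sqrt{\log|\mathcal M|/T})$ for $z=\lfloor\log_2N\rfloor+2$.*

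The proof is in Appendix D. The next lemma, proved in Appendix C, relates the parameters in the upper and lower bounds.

**Lemma 4.2.** *Let $\mathcal G$ be fully observed, and let $\kappa_0=\max_{I\in\mathcal M}\sum_{v\in I}\lambda_v$.*

*(a) Every antichain $A$ contains an MIS of size at least $|A|/3$.*

*(b) $\kappa_0\le\log_2|\mathcal M|\le7\kappa_0$.*

*(c) $\kappa_0\le\kappa\le6\big(1+\log_2\log_2(N+1)\big)\kappa_0$.*

**Corollary 4.3.** *Let $\mathcal G$ be fully observed and $z=\lfloor\log_2N\rfloor+2$. If $T$ meets the threshold of Theorem 3.2 for $\mathcal G^{+z}$, then $\mathrm{err}^*(\mathcal G,T)=\Theta(\sqrt{w/T})$ and*
$$\Omega\left(\sqrt{\frac{\log|\mathcal M|}{T}}\right)\le r^*(\mathcal G^{+z},T)\le O\left(\sqrt{\frac{\log|\mathcal M|\,\log\log(4N)}{T}}\right).$$

The $\log\log$ factor disappears if $w=\Omega(N)$. It also disappears if every antichain is an MIS, as in a tree directed towards $Y$.

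Theorem 4.1(b) fails without a common cause. If $Y$ has a single parent and that parent is intervenable, then one of its two arms is optimal, however large $w$ is.

## 5 Limits of Information Sharing

Let $\mathcal G$ be fully observed and let $F\subseteq\mathbf X$. Build $\mathcal G_F$ from $\mathcal G^{+1}$ by doing the following for each $v\in F$:

- add non-intervenable nodes $v_1,v_2$ and move the outgoing edges of $v$ to $v_2$;
- add the edges $v\to v_1\to v_2$;
- give $v$ and $v_2$ a hidden parent.

The c-components have at most two nodes, and no intervenable node shares one with its child. Thus $\mathcal G_F$ satisfies all the model assumptions of [15].

**Theorem 5.1.** *Let $\mathcal G$ have width $w$, let $|F|\ge2$, and let $T\ge N^3$. Then $\mathcal G_F$ has width at most $w+|F|$, and*
$$r^*(\mathcal G_F,T)=\Omega\big(\sqrt{(w+|F|)/T}\big).$$

Theorem 3.2 is therefore tight on these graphs up to a logarithm. Taking $F=\mathbf X$ restores the unstructured rate $\sqrt{N/T}$.

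**Theorem 5.2.** *Let $\mathcal G$ be fully observed, with $T\ge N\ge2$. If intervenable nodes take three values and may be set to any of them, then $r^*(\mathcal G^{+1},T)=\Omega(\sqrt{N/T})$.*

**Theorem 5.3.** *For all $N\ge2$ and $T\ge N^3$, there is a fully observed binary graph with $N$ intervenable nodes, $w=1$ and $S=O(NT^3)$ whose minimax simple regret is $\Omega(\sqrt{N/T})$.*

The proofs are in Appendix E. For a fixed algorithm and horizon, expected regret is continuous in the tables. These bounds therefore also hold over strictly positive CBNs.

## 6 Conclusion

With observed common causes, the number of minimal intervention sets determines the worst-case simple regret of atomic interventions, up to a factor $O(\sqrt{\log\log N})$. The gain over `SRM-ALG` can be exponential in the effective number of arms, and it comes from unconfounded binary bottlenecks.

We have not characterized simple regret on graphs without a common cause, where our tight result concerns estimation only, or under arbitrary patterns of confounding. Our threshold on $T$ is not optimized, and we do not claim that `SHARE-ALG` is computationally efficient.

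## A Preliminary Lemmas

We use the guarantee that MOSS has expected cumulative regret $O(\sqrt{kt})$ over $t$ rounds on $k$ arms with rewards in $[0,1]$ [2]. The first two lemmas are standard.

**Lemma A.1.** *Let $P$ factorize into binary tables with $S$ rows in total. Its add-one estimate from $n$ samples satisfies $\mathbb E\,\mathrm{KL}(P\|\hat P)\le S/(n+1)$.*

*Proof.* If $J\sim\mathrm{Bin}(j,p)$, then $\mathbb E[p/(J+1)]\le1/(j+1)$. A row with law $(p_0,p_1)$, seen $j$ times with counts $J_0,J_1$, therefore has
$$\mathbb E\,\mathrm{KL}\le\mathbb E\,\chi^2=\sum_x\mathbb E\frac{p_x^2(j+2)}{J_x+1}-1\le\frac1{j+1}.$$
In the chain rule, a row of probability $\pi$ has weight $\pi$ and is seen $\mathrm{Bin}(n,\pi)$ times. It contributes at most $1/(n+1)$. ∎

**Lemma A.2.** *If $0\le f\le M$, then $E_Qf\le2E_{\hat Q}f+M\,\mathrm{KL}(Q\|\hat Q)$.*

*Proof.* The Donsker–Varadhan inequality gives $E_Q[f/M]\le\mathrm{KL}(Q\|\hat Q)+\ln E_{\hat Q}e^{f/M}$. Now use $e^y\le1+2y$ on $[0,1]$ and $\ln(1+y)\le y$. ∎

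For the last lemma, consider finitely many independent sources of i.i.d. samples. Source $i$ has a null law and $J_i\ge2$ alternatives, with densities $f_{i,j}$ relative to the null. Under *hypothesis* $(i,j)$, source $i$ follows alternative $j$ and all other sources are null. An algorithm draws at most $T$ samples adaptively and gives an answer. Put
$$\Lambda=\sum_i\ln J_i,\qquad \epsilon^2=\frac{\Lambda}{4000\,T}. \tag{3}$$

**Lemma A.3.** *Suppose that under the null, $\mathbb Ef_{i,j}^2\le1+4\epsilon^2$ and $\mathbb Ef_{i,j}f_{i,j'}\le1$ for $j\ne j'$. Suppose also that, for each $i$, no answer is correct for two different $j$. Then under some hypothesis the answer is incorrect with probability at least $1/5$.*

*Proof.* Take all expectations with every source null. Let $T_i$ count the draws from source $i$, and choose $i$ with $\mathbb ET_i\le T\ln J_i/\Lambda$. Put $J=J_i$ and $t=\lfloor10T\ln J/\Lambda\rfloor$. By Markov's inequality, $\Pr(T_i\le t)\ge9/10$.

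Draw all samples in advance, and let $L_j$ be the likelihood ratio of the first $t$ samples of source $i$ under alternative $j$. The $L_j$ have mean $1$ and nonpositive covariances. Also,
$$\mathrm{Var}\,L_j\le e^{4\epsilon^2t}-1\le J^{1/100}-1\le J/100 .$$
Their average $\bar L$ therefore satisfies $\mathbb E|\bar L-1|\le1/10$. Moreover,
$$\mathbb E\max_jL_j\le1+\Big(\sum_j\mathrm{Var}\,L_j\Big)^{1/2}\le1+J/10 .$$

The event that $T_i\le t$ and the answer is incorrect for $j$ does not depend on later samples of source $i$. So the error probability, averaged over $j$, is at least
$$\mathbb E\Big[\mathbf 1\{T_i\le t\}\Big(\bar L-\frac{\max_jL_j}{J}\Big)\Big]\ge\frac9{10}-\frac1{10}-\frac1J-\frac1{10}\ge\frac15. \qquad ∎$$

## B Proof of Theorem 3.2

**Proof of Lemma 3.1.** The first claim holds because $C_v$ contains neither $v$ nor any descendant of $v$. The transition out of $v$ is $p_v$ by definition.

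Let $u\succ v$, so that $u$ is clean. The set $C_v$ and the chain up to $u$ lie in $B_u\cup C_u$. It therefore suffices to condition on all values in $B_u\cup C_u$, with $X_u=x$ and $C_u=c$.

Write each node as a function of its parents and private noise. Let $U$ collect the hidden variables and private noise of the c-components that meet $\mathrm{De}(u)$. These components lie in $C_u\cup\mathrm{De}(u)$. By (F1), the conditioning event is the intersection of two independent events:

- an event about $U$, determined by $c$ alone, saying that the nodes of $C_u$ in these components produce their prescribed values;
- an event about the remaining randomness.

On the conditioning event, (F1) shows that the descendants of $u$ are functions of $(U,c,x)$. Their conditional law thus depends only on $(x,c)$, and it is the same under $b$ and $a_{u,x}$. ∎

**Accuracy of Step 1.** Let $\delta=\sum_b\mathrm{KL}(P_b\|\hat P_b)$, summed over all arms. Lemma A.1 gives
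$$\mathbb E\delta\le4(2N+1)^2S/T\le36N^2S/T. \tag{4}$$
From now on we condition on Step 1.

Let $\mathrm{kl}$ denote the Bernoulli divergence. Marginalizing to $(C_u,X_{u^+})$ and applying the chain rule gives
$$E_0\,\mathrm{kl}\big(p_u(x,C_u),\hat p_u(x,C_u)\big)\le\mathrm{KL}(P_{a_{u,x}}\|\hat P_{a_{u,x}}).$$
By Lemma 3.1, $\mathrm{KL}(Q_b\|\hat Q_b)$ is at most $\mathrm{KL}(P_0\|\hat P_0)$ plus the sum of these terms over $u\succeq b$ and $x$. Hence it is at most $\delta$. Marginalizing $Q_b$ to $(C_u,X_u)$ controls $\rho_b^u$ in the same way. By Pinsker's inequality, in the norm of $L^2(P_0)$,
$$\|(p_u-\hat p_u)(x,\cdot)\|\le\sqrt\delta,\qquad\|(\rho_b^u-\hat\rho_b^u)(x,\cdot)\|\le\sqrt\delta. \tag{5}$$

**Lemma B.1.** *Let $\Gamma_a=\sum_{u\succeq a}\hat E_0[g_u\sum_x\omega_a^u(x,C_u)]$. Then $\Gamma_a\le1/\lambda_a$ for every interventional arm $a$, and $\sum_b\eta_b\le4\kappa$.*

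*Proof.* Put $\bar\Delta_u=\hat E_0|\Delta_u|$, so that $0\le\bar\Delta_u\le\bar\Delta_{u^+}\le1$. For each $t$, the set $A_t=\{u:\bar\Delta_u<t\le\bar\Delta_{u^+}\}$ is an antichain, because $u\prec u'$ implies $\bar\Delta_{u^+}\le\bar\Delta_{u'}$. Hence
$$\sum_u\lambda_u\hat E_0g_u=\int_0^1\sum_{u\in A_t}\lambda_u\,dt\le\kappa .$$

We have $\hat\rho_\eta^u(x,\cdot)\ge\eta_{a_{u,x}}\ge1/N$, so $\Phi$ is smooth on its domain. It tends to $-\infty$ at infinity, so a maximizer exists. Its partial derivatives are $\Gamma_a-1/\lambda_a$. At the maximizer, $\Gamma_a\le1/\lambda_a$, with equality unless $\eta_a=1/N$.

It follows that $\eta_a\le1/N+\eta_a\lambda_a\Gamma_a$. Sum over $a$, using $\lambda_a\le\lambda_u$ for $a\preceq u$ and $\sum_{a\preceq u}\eta_a\omega_a^u=1$:
$$\sum_a\eta_a\le2+2\sum_u\lambda_u\hat E_0g_u\le4\kappa. \qquad ∎$$

Step 3 therefore uses at most $5\kappa s+2N+1\le T/4$ pulls, which leaves at least $T/2$ for Step 4. We also have
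$$\omega_a^u\le1/\eta_a\le N,\qquad|\phi_{a,b}|\le N^2,\qquad\sum_b\eta_b\le4N .$$

**Lemma B.2.** *Put $\sigma^2=(3+4N^6\delta)/s$. Every interventional arm $a$ satisfies*
$$|\mathbb E\hat\mu_a-\mu_a|\le10N^3\delta,\qquad\mathrm{Var}\,\hat\mu_a\le\sigma^2/\lambda_a .$$

*Proof.* Let $a=a_{v,x}$ and $e_u=(p_u-\hat p_u)\Delta_{u^+}$. By Lemma 3.1, $e_u(X_u,C_u)$ is the conditional mean of $\xi_u$ given $(X_u,C_u)$ under every arm $b\preceq u$. Under arm $a$, the residuals telescope to $Y-\hat V_v(x,C_v)$. Therefore
$$\mu_a=E_0\hat V_v(x,C_v)+\sum_{u\succeq a}\sum_{y}E_0\big[(\rho_a^ue_u)(y,C_u)\big].$$
The same formula gives $\mathbb E\hat\mu_a$ when $\rho_a^u$ is replaced by $\omega_a^u\rho_\eta^u$. The difference between these coefficients is
$$\omega_a^u(\rho_\eta^u-\hat\rho_\eta^u)+(\hat\rho_a^u-\rho_a^u).$$
By (5), its norm is at most $5N^2\sqrt\delta$, while $\|e_u(y,\cdot)\|\le\sqrt\delta$. Apply Cauchy–Schwarz to each of the at most $2N$ pairs $(u,y)$. This proves the bias bound.

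Under $\hat Q_b$, the terms of $\phi_{a,b}$ are martingale differences along the chain. By (2),
$$\sum_b\eta_bE_{\hat Q_b}\phi_{a,b}^2\le\sum_{u\succeq a}\hat E_0\Big[g_u\sum_y\big(\hat\rho_\eta^u(\omega_a^u)^2\big)(y,C_u)\Big]\le\Gamma_a\le\frac1{\lambda_a}.$$
The middle step uses $\hat\rho_\eta^u\omega_a^u=\hat\rho_a^u\le1$. Lemma A.2 with $M=N^4$ now yields
$$\sum_b\eta_bE_{Q_b}\phi_{a,b}^2\le2/\lambda_a+4N^5\delta .$$
The interventional samples contribute at most $1/s$ times this quantity to the variance. The observational samples contribute at most $1/(s\kappa)\le1/(s\lambda_a)$. Since $\lambda_a\le N$, the variance bound follows. ∎

**Completing the proof.** Let $\Xi_a=\hat\mu_a-\mathbb E\hat\mu_a$. It is a sum of independent centered terms, each bounded by $2N^2/s$. Put $\tau=\lambda_a/\sigma\le N\sqrt s$. Since $s\ge4N^6$, we have $\tau\cdot2N^2/s\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
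$$\mathbb Ee^{\tau\Xi_a}\le e^{\tau^2\sigma^2/\lambda_a}=e^{\lambda_a}.$$
Hence
$$\mathbb E(\Xi_a-3\sigma)_+\le\tau^{-1}\mathbb Ee^{\tau(\Xi_a-3\sigma)}\le\sigma e^{-2\lambda_a}\le\sigma(1+h(a))^{-2}.$$
By (1), these quantities sum over all interventional arms to at most $2w\sigma$.

Let $a^*$ be a best interventional arm. If $a^*\notin\mathcal L$, then every $b\in\mathcal L$ has $\mu_{a^*}-\mu_b\le\Xi_b-\Xi_{a^*}+20N^3\delta$. Averaging over $\mathcal L$ gives
$$\mu_{a^*}-\max_{b\in\mathcal L}\mu_b\le|\Xi_{a^*}|+3\sigma+\frac1w\sum_b(\Xi_b-3\sigma)_++20N^3\delta .$$
This also holds when $a^*\in\mathcal L$. The right side has conditional mean at most $6\sigma+20N^3\delta$.

Now average over Step 1. By (4), Jensen's inequality and $T\ge128N^{10}S^2$,
$$\mathbb E\sigma\le\sqrt{5/s}=\sqrt{160\kappa/T},\qquad20N^3\,\mathbb E\delta\le64/\sqrt T .$$
Step 4 adds regret $O(\sqrt{w/T})$. This proves the first claim.

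For the second claim, run Steps 1–3 with every $\lambda_u$ replaced by $1$ and $\kappa$ replaced by $w$. Lemmas B.1 and B.2 hold with the same proofs, and they give $\mathbb E|\hat\mu_a-\mu_a|=O(\sqrt{w/T})$. Estimate $\mu_0$ from the $\lceil T/32\rceil$ observational samples. ∎

## C Proof of Lemma 4.2

**(a)** Call $v\in A$ *free* if some path from $v$ to $Y$ avoids $A\setminus\{v\}$. If $v$ is not free, consider the first node of $A\setminus\{v\}$ on each of its paths to $Y$. At least two different nodes occur, since $A$ is an antichain. Join two of them by an undirected edge.

The resulting graph on $A$ has at most $|A|$ edges. By Turán's theorem, it has an independent set $I$ of size at least $|A|/3$.

We claim that every $v\in A$ has a path to $Y$ avoiding $I\setminus\{v\}$. Use induction in reverse topological order. The claim is clear if $v$ is free. Otherwise, one of its two chosen nodes lies outside $I$. Reach that node without crossing $A$, and continue by induction. Thus $I$ is an MIS.

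**(b)** Let $I$ attain $\kappa_0$. By (F2), the sets $B_v$ for $v\in I$ are disjoint. Moreover, a path from $v$ to $Y$ that avoids $I\setminus\{v\}$ avoids all these sets after its first node.

Replace each $v\in I$ either by nothing or by one node of a fixed longest chain with top $v$. The result is an MIS, because the replacement reaches $v$ inside $B_v$. This gives $\prod_v(1+h(v))=2^{\kappa_0}$ different MISs.

For the other inequality, (1) gives
$$|\mathcal M|\,2^{-2\kappa_0}\le\sum_{I\in\mathcal M}\prod_{v\in I}(1+h(v))^{-2}\le\prod_{v\in\mathbf X}\big(1+(1+h(v))^{-2}\big)\le e^w .$$
Part (a) implies $w\le3\kappa_0$, so $\log_2|\mathcal M|\le7\kappa_0$.

**(c)** Every MIS is an antichain, so $\kappa_0\le\kappa$. Split an antichain attaining $\kappa$ according to the value of $\lfloor\log_2\lambda_v\rfloor$. There are at most $1+\log_2\log_2(N+1)$ classes. By (a), each class contains an MIS carrying at least a sixth of its weight. ∎

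## D Proof of Theorem 4.1

The construction hides one coin behind each member of an MIS. The main obstacle is that an intervention further downstream could imitate a successful toss. A random key prevents this.

**Defining the models.** Fix a nonempty MIS $I$. For each $v\in I$, choose a path to $Y$ avoiding $I\setminus\{v\}$, and let $v'$ be its second node. Let $W$ be the union of these paths without their first nodes. As in Appendix C, $W$ and the sets $B_v$ for $v\in I$ are pairwise disjoint.

Each $v\in I$ receives a *track*, which is a directed path in $B_v$ ending at $v$. Each node $u$ on a track receives a *mask* $m_u$, which is a function of the common causes. The tracks, the masks and a bit $K$ are specified below. The mechanisms are as follows.

- The first node of a track equals its mask. Each later node $u$, with predecessor $t$, satisfies $X_u\oplus m_u=X_t\oplus m_t$. The track of $v$ *fires* if $X_v\ne m_v$.
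- For each $v\in I$, the node $v'$ tosses a private coin $\zeta_v$ of bias $\theta_v$.
- The *signal* at $u\in W$ is the OR of its parents in $W$ and of the bits $K\wedge\zeta_v\wedge\mathbf 1\{v\text{ fires}\}$, over all $v$ with $v'=u$.
- Each node of $W\setminus\{Y\}$ equals its signal. The reward is $1$ exactly when the signal at $Y$ equals $K$.
- All other nodes of $\mathcal G$ are $0$ and are ignored by their children.

An arm outside the tracks fires no track and leaves the signal at $Y$ constant. Its law does not involve any $\theta_v$, and its mean reward is $1/2$ if $K$ is fair.

A pull on the track of $v$ can be simulated from one sample of $\zeta_v$ together with the common causes. We use these samples as source $v$ in Lemma A.3, with null $\theta_v=1/2$. In all cases below $\Lambda\le N\le T$, so the value $\epsilon$ in (3) is less than $1/2$.

**Proof of (a).** By Lemma 4.2(a), take $|I|\ge w/3$. Use one-node tracks, zero masks and $K\equiv1$, so that no common cause is needed. Then $\mu_{a_{v,1}}=\theta_v$.

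Give each source the alternatives $\theta_v=\frac12\pm\epsilon$. Their densities $1\pm2\epsilon(2\zeta_v-1)$ satisfy the conditions of Lemma A.3. Call the estimates correct if $|\hat\mu_{a_{v,1}}-\theta_v|<\epsilon$. This cannot hold for both signs, so $\mathrm{err}^*\ge\epsilon/5=\Omega(\sqrt{w/T})$.

**Proof of (b).** Use the same models, but let $K$ be the common cause, a fair bit. Now $\mu_{a_{v,1}}=(1+\theta_v)/2$ for $v\in I$, and all other arms have mean $1/2$.

Suppose $|I|\ge2$, and call an arm correct if its regret is below $\epsilon/2$. Under $(v,+)$ only $a_{v,1}$ is correct, and under $(v,-)$ it is incorrect. Lemma A.3 gives $r^*\ge\epsilon/10$.

If $|I|=1$, then $w\le3$, so a bound of $\Omega(T^{-1/2})$ suffices. Make one intervenable node a fair bit and copy it along a path. Let $Y$ be the arriving bit XOR a coin of bias $\frac12\pm\epsilon$. The best mean is $\frac12+\epsilon$, and changing the sign replaces every $\mu_a$ by $1-\mu_a$. No arm has regret below $\epsilon$ for both signs, so Lemma A.3 applies with a single source.

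**Proof of (c).** Let $I$ attain $\kappa_0$. Let the track of $v$ pass through a longest chain with top $v$, so that it contains $h(v)$ intervenable nodes. The common causes are independent fair bits $K,Z_0,Z_1,\dots,Z_{\lfloor\log_2N\rfloor}$.

Put $t_v=\lfloor\log_2h(v)\rfloor$. On the track of $v$, use masks
$$m_u=Z_0\oplus\bigoplus_{j\in A_u}Z_j,\qquad A_u\subseteq\{1,\dots,t_v\},$$
and assign every subset to at least one intervenable node.

An arm $a=a_{u,x}$ on this track fires it exactly when $m_u\ne x$. Let $\chi_a$ be $+1$ on this event and $-1$ otherwise. There are $J_v=2^{t_v+1}\ge1+h(v)$ distinct functions of this form. Each has mean zero, and any two are orthogonal or opposite.

For each such function $\chi$, give source $v$ the alternative $\theta_v=\frac12+\epsilon\chi$. Its density is $1+2\epsilon\chi(2\zeta_v-1)$, so the conditions of Lemma A.3 hold. Under hypothesis $(v,\chi)$, an arm $a$ on the track of $v$ has
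$$\mu_a=\frac12+\frac12\,\mathbb E\Big[\frac{1+\chi_a}{2}\Big(\frac12+\epsilon\chi\Big)\Big]=\frac58+\frac\epsilon4\,\mathbb E[\chi_a\chi].$$
Every other arm has mean at most $5/8$.

An arm therefore has regret below $\epsilon/4$ only if it lies on this track and $\chi_a=\chi$. Lemma A.3 gives $r^*\ge\epsilon/20$. Finally, Lemma 4.2(b) gives $\Lambda\ge\kappa_0\ln2\ge\frac17\ln|\mathcal M|$. ∎

## E Proofs of Theorems 5.1–5.3

In these constructions, each node of $\mathcal G$ other than $Y$ selects one of its children in $\mathcal G$ and sends it a one-bit *message*. Let $\mathrm{sig}(u)$ be the OR of the messages sent to $u$, with the empty OR equal to $0$.

**Proof of Theorem 5.1.** Let $u\in\mathbf X\setminus F$. Each c-component $\{v,v_2\}$ lies wholly inside or wholly outside $B_u$, so $u$ is clean. The nodes outside $F$ are therefore ordered as in $\mathcal G$, and the width is at most $w+|F|$.

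Letting $v_1$ and $v_2$ copy $v$ embeds the models of Theorem 4.1(b). This gives $\Omega(\sqrt{w/T})$, and it remains to prove $\Omega(\sqrt{|F|/T})$.

Let the common cause $K$ be fair, and let $Y=\mathrm{sig}(Y)$. A node $u$ of $\mathcal G$ outside $F\cup\{Y\}$ takes the value $\mathrm{sig}(u)\oplus K$, and its child reads the message $X_u\oplus K$.

For $v\in F$, let $\ell_v$ count the later nodes of $F$ on the selected path from $v$ to $Y$. Put
$$\beta=\frac1{10N},\qquad\pi_v=\tfrac23(1-\beta)^{-\ell_v}\in\big[\tfrac23,\tfrac34\big].$$
The hidden parent is a pair of independent bits $U_v\sim\mathrm{Ber}(\pi_v)$ and $U_v'\sim\mathrm{Ber}(\beta)$. With a private coin $\zeta_v\sim\mathrm{Ber}(\theta_v)$ at $v_2$, set
$$X_v=U_v\oplus(\mathrm{sig}(v)\wedge\neg U'_v),\qquad X_{v_1}=X_v,\qquad X_{v_2}=(X_{v_1}\oplus U_v)\wedge(\neg U'_v\vee\zeta_v).$$
The message of $v$ is $X_{v_2}$. There are three cases.

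- If $v$ is not intervened on, the message is $\mathrm{sig}(v)\wedge\neg U'_v$, and $\zeta_v$ has no effect.
- Under $a_{v,0}$, the message is Bernoulli with mean $q_v=\pi_v(1-\beta+\beta\theta_v)$.
- Under $a_{v,1}$, its mean is $q_v(1-\pi_v)/\pi_v\le1/3$.

Either pull at $v$ can thus be simulated from one $\mathrm{Ber}(q_v)$ sample, by thinning in the last case. Take this as source $v$.

A message $1$ from $v$ reaches $Y$ with probability $(1-\beta)^{\ell_v}$, so
$$\mu_{a_{v,0}}=\tfrac23(1-\beta+\beta\theta_v)\ge\tfrac35 .$$
Every other arm has mean at most $1/2$.

Use the null $\theta_v=\frac12$ and the alternatives $\theta_v=\frac12\pm\epsilon/\beta$. These are valid because (3) and $T\ge N^3$ give $\epsilon\le\beta/2$. The null value of $q_v$ lies in $[\frac12,\frac34]$, and the alternatives shift it by $\pm\pi_v\epsilon$. Hence $\mathbb Ef^2\le1+3\epsilon^2$ for both densities, and their cross moment is at most $1$.

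Under $(v,+)$, only $a_{v,0}$ has regret below $2\epsilon/3$. Under $(v,-)$, its regret is $2\epsilon/3$, because $|F|\ge2$. Lemma A.3 completes the proof. ∎

**Proof of Theorem 5.2.** Let $K$ be the fair common cause. Set $X_u=\mathrm{sig}(u)$ for the nodes $u\ne Y$ of $\mathcal G$, and $Y=\mathbf 1\{\mathrm{sig}(Y)=K\}$. The selected child of $u$ reads the message $X_u$ if $X_u\in\{0,1\}$. If $X_u=2$, it reads $K\wedge\zeta_u$, where $\zeta_u$ is a private coin of bias $\theta_u$.

The coin $\zeta_v$ matters only under $do(X_v=2)$, which has mean $(1+\theta_v)/2$. All other arms have mean $1/2$. The argument for Theorem 4.1(b) now applies with $N$ sources. ∎

**Proof of Theorem 5.3.** Start from the models of Theorem 5.1, with $\mathcal G$ a path and $F=\mathbf X$. They force regret at least $c\sqrt{N/T}$ for an absolute constant $c>0$.

Replace each hidden parent by $j$ observed, non-intervenable fair bits that are parents of $v$ and $v_2$. Both nodes compute $(U_v,U'_v)$ from these bits through a table $f_v$. The new graph is fully observed, with $w=1$ and $S=O(N2^j)$. Draw all table entries independently from the law of $(U_v,U'_v)$.

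An algorithm for the new graph yields one for $\mathcal G_F$ if we supply it with fresh random bits. The two runs can be coupled to agree unless a $j$-bit string repeats at some $v$. This happens with probability at most $NT^22^{-j}$.

The empirical law of the entries of $f_v$ is within expected total variation $2^{-j/2}$ of the law of $(U_v,U'_v)$, since there are four outcomes. The largest change in any mean reward therefore has expectation at most $N2^{-j/2}$.

For every algorithm, some hypothesis and some choice of tables thus give regret at least
$$c\sqrt{N/T}-NT^22^{-j}-2N2^{-j/2}.$$
Take $2^j$ to be the least power of two above $CT^3$, for a sufficiently large absolute constant $C$. The regret is then at least $\frac c2\sqrt{N/T}$, and $S=O(NT^3)$. ∎
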